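# Minimax Regret of Budget Convex Optimization in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax cumulative regret of zeroth-order budget convex optimization up to a factor that depends only, and polynomially, on the dimension. On an interval, we show that Dyadic Search is optimal up to a universal constant. This removes the extra logarithm and the restriction to unit budgets from the bound of Bachoc et al. (2022b).

## 1 Setting

This section describes the problem and the rate that we will establish.

Let $K\subset\mathbb R^d$ be a known compact convex set with non-empty interior. The unknown objective $f\colon K\to\mathbb R$ is convex and continuous, with minimum $f^\star$ and $\max f-f^\star\le M$. We use the protocol of Bachoc et al. (2022a,b), with $K$ in place of an interval.

> **Optimization Protocol.** For $t=1,2,\dots$:
> 1. The environment announces a budget $b_t>0$.
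> 2. The optimizer spends it on a point $X_t\in K$.
> 3. The environment answers with an interval $J_t\ni f(X_t)$.

Budgets and answers may depend on the whole past. We write $J^-$, $J^+$ and $|J|$ for the endpoints and the length of an interval $J$, and set
$$\mathfrak B_{x,t}:=\sum_{s\le t}b_s\,\mathbb I\{X_s=x\},\qquad J_{x,t}:=\bigcap_{s\le t,\ X_s=x}J_s ,$$
where an empty intersection is $\mathbb R$.

**Assumption 1.** There is a nonincreasing *profile* $\varphi\colon[0,\infty)\to[0,\infty]$, with $\varphi(0)=\infty$, such that $|J_t|\le\varphi(\mathfrak B_{X_t,t})$ for all $t$.

Bachoc et al. consider the *power profiles* $\varphi(s)=cs^{-\alpha}$, with $c\ge0$ and $\alpha>0$. The cumulative regret is
$$R_T:=\sum_{t=1}^T b_t\bigl(f(X_t)-f^\star\bigr).$$
Let $b$ and $B$ be deterministic upper bounds on $\max_{t\le T}b_t$ and $\sum_{t\le T}b_t$. We will show that, in every fixed dimension and for every power profile, the minimax regret has order
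$$\Psi:=Mb+\Phi,\qquad\text{where}\qquad \Phi:=\int_0^B\min\{M,\varphi(s)\}\,ds .$$
For $d=1$ this holds for all profiles. With unit budgets, $c>0$ and $T\ge(c/M)^{1/\alpha}$, we have, up to factors depending only on $\alpha$,
$$\Psi\asymp\begin{cases}M+c\,T^{1-\alpha}&\text{if }\alpha<1,\\ M+c\bigl(1+\ln(MT/c)\bigr)&\text{if }\alpha=1,\\ M+c^{1/\alpha}M^{1-1/\alpha}&\text{if }\alpha>1.\end{cases}$$

The closest earlier result is Theorem 1 of Bachoc et al. (2022b). For $d=1$, unit budgets and power profiles, it bounds the regret of Dyadic Search by
$$c_1T^{1-\alpha}\bigl(c\ln(MT)+1\bigr)+c_2M. \tag{1}$$
The same authors (2022a, 2024) study the optimization error, and the later paper treats several variables by coordinate descent. We know of no earlier cumulative regret bound for this protocol when $d\ge2$.

The case $\alpha=1/2$ resembles convex bandits with zero-mean noise. There, regret bounds of order $\sqrt T\,\mathrm{polylog}(T)$ have been improved from a factor $d^{16}$ (Agarwal et al., 2013) to $d^{3/2}$ (Bakhtiari et al., 2026). Carpentier et al. (2026) remove the logarithms from the optimization error when $d=1$. These results do not imply ours, since the errors here are adversarial and cannot be averaged out across points.

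## 2 Dyadic Search

This section recalls the algorithm of Bachoc et al. (2022a), which we leave unchanged.

Epoch $\tau$ has an active interval $I_\tau$ and three points $l_\tau<c_\tau<r_\tau$. Their relative positions in $I_\tau$ are $(\frac14,\frac12,\frac34)$ in a *uniform* epoch and $(\frac13,\frac12,\frac23)$ in a *non-uniform* one. For distinct points $x,y$ of this triple, say that $y$ *beats* $x$ at time $t$ if $J^+_{y,t}\le J^-_{x,t}$.

> **Algorithm 1 (Dyadic Search).** The first epoch is uniform, with $I_1=K$. In each round, query a point of the current triple that has received the least budget so far. Then apply the first rule below whose condition holds. If none holds, remain in the same epoch.

| Condition | $I_{\tau+1}$ | Type of epoch $\tau+1$ |
|---|---|---|
| $r_\tau$ beats $c_\tau$ | $[c_\tau,I_\tau^+]$ | unchanged |
| $l_\tau$ beats $c_\tau$ | $[I_\tau^-,c_\tau]$ | unchanged |
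| $l_\tau$ and $r_\tau$ are both beaten | $[l_\tau,r_\tau]$ | uniform |
| $l_\tau$ is beaten | $[l_\tau,I_\tau^+]$ | switched |
| $r_\tau$ is beaten | $[I_\tau^-,r_\tau]$ | switched |

## 3 Level Search

This section introduces Level Search, an algorithm for arbitrary $d$. Its only input is $K$. We account for queries and not for computation.

The algorithm lowers a level $u$ while maintaining a simplex that approximates the truncated epigraph
$$C(u):=\{(x,y)\in K\times\mathbb R: f(x)\le y\le u\}.$$
This outline is classical. Lowering the level follows the method of centers (Huard, 1967). Enlarging a simplex by exchanging vertices follows Lenstra (1983) and Awerbuch and Kleinberg (2008). For optimization through membership tests, see Grötschel et al. (1988) and Lee et al. (2018).

The main new ingredient is the membership test. Querying the tested point directly may cost $Mb$ at every level, and these costs are not summable. We instead walk toward the point in short steps and stop once $f$ is seen to rise. Accurate evaluations at all steps would be too expensive, so most steps use a coarse tolerance.

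Write $[n]:=\{1,\dots,n\}$ and define
$$m:=d+2,\quad D:=13m^{3/2},\quad \theta:=\frac1{12m},\quad \rho:=1+\frac\theta2,$$
$$h:=\frac1{192D\sqrt m},\quad \eta:=8h^2,\quad L:=\Bigl\lceil\frac{12D}\eta\Bigr\rceil .$$
Thus $1/\eta=O(m^4)$ and $DL=O(m^7)$. Throughout, $O(\cdot)$ hides universal constants only.

For a non-degenerate simplex $S\subset\mathbb R^{d+1}$, let $\lambda^S=(\lambda^S_1,\dots,\lambda^S_m)$ be its barycentric coordinates. Epoch $\tau\ge0$ starts from a level $u_\tau$ and a simplex $S_\tau$. The following objects stay fixed during the epoch:

- the centroid $o=(z,y_o)$ of $S_\tau$;
- the Euclidean norm given by $\|q-q'\|:=m\|\lambda^{S_\tau}(q)-\lambda^{S_\tau}(q')\|_2$, with an orthonormal basis $(\mathbf e_i)$;
- the number $\gamma>0$ for which the vertical vector $(0,\gamma)$ has norm $1$.

The walks use an integer $N$ and multipliers $\xi_1,\xi_2,\ldots\ge1$, given by one of two schedules.

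- **Randomized.** Let $N:=\lceil e^{\theta\tau/3}\rceil$. Each $\xi_j$ is the square of a uniform element of $[N]$, drawn afresh just before it is used.
- **Deterministic.** Let $k:=1+\lfloor\theta\tau\rfloor$ and $N:=k(k+1)/2$. The multipliers repeat the *block* of length $N$ formed by the $k$ *runs*
$$(2^k),\ (2^k,2^{k-1}),\ \dots,\ (2^k,2^{k-1},\dots,2).$$

There are four subroutines, each calling the previous one.

**compare$(x,y,\delta)$.** Query $x$ repeatedly. After each answer $J_t$, return *high* if $J_t^->y$. Otherwise, return *low* if $J_t^+\le y+\delta$.

**probe$(q)$**, for $q=(x,y)$. If $x\notin K$ or $y>u_\tau$, return *out*. Otherwise make the following comparisons in order, returning *out* at the first *high*, and *in* if all are *low*.

1. (The walk.) For $j=1,\dots,(L-1)N$, call compare$(x_j,u_\tau,\gamma\xi_j)$, where $x_j:=z+\frac j{LN}(x-z)$.
2. (The final comparison.) Call compare$(x',y',\gamma/L)$, where $(x',y'):=o+(1-\frac1L)(q-o)$. Note that $x'$ is the last point of the walk.

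**gauge$(q)$.** Start from $[t^-,t^+]=[0,2D]$. While $t^+-t^->\eta/2$, let $t$ be the midpoint and call probe$(o+(q-o)/t)$. Set $t^-\leftarrow t$ on *out* and $t^+\leftarrow t$ on *in*. At the end, return $\tilde g(q):=(1+3/L)t^+$. Each value $\tilde g(q)$ is computed when first needed and stored for the rest of the epoch.

**minimize$(Q)$**, for a non-empty compact convex set $Q$. Pick $q_1\in Q$. For $j=1,\dots,\lceil256D^2\rceil$:

1. Let $H(a):=\tilde g(q_j+a)-8\|a\|^2$. Starting at $a=0$, move to a neighbor $a\pm h\mathbf e_i$ as long as one of them increases $H$ by more than $\eta$. Call the final point $a_j$.
2. Let $q_{j+1}$ be the projection of $q_j-a_j$ onto $Q$.

Return a point $q_j$, $j\le\lceil256D^2\rceil$, with the smallest value of $\tilde g$.

> **Algorithm 2 (Level Search).**
>
> **Initialization.** Let $p_0,\dots,p_d$ be the vertices of a simplex of maximal volume in $K$, let $\bar p$ be their mean, and let $P:=\{p_0,\dots,p_d,\bar p\}$. Query a point of $P$ with least budget until
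> $$W>4\max_{x\in P}|J_{x,t}|,\qquad\text{where }U:=\max_{x\in P}J^+_{x,t},\quad W:=U-\min_{x\in P}J^-_{x,t}.$$
> Set $u_0:=U+(d+1)W$ and $S_0:=\operatorname{conv}\{(p_0,U),\dots,(p_d,U),(\bar p,u_0)\}$.
>
> **For** epochs $\tau=0,1,\dots$:
> 1. Set $S\leftarrow S_\tau$.
> 2. For each $i\in[m]$ and each sign such that $Q:=\{q:\|q-o\|\le D,\ \pm\lambda_i^S(q)\ge6\}$ is non-empty, let $q:=$ minimize$(Q)$. If $\tilde g(q)\le2$, replace the $i$-th vertex of $S$ by whichever of $o$ and $(o+q)/2$ has the larger $|\lambda_i^S|$, and restart this line.
> 3. Query $z$ until the total budget spent since time $1$ is at least $\rho$ times its value at the start of this line.
> 4. Let $v$ be a lowest vertex of $S$ and $y_v$ its height. Set $u_{\tau+1}:=(u_\tau+y_v)/2$ and $S_{\tau+1}:=(S+v)/2$.

## 4 Cumulative Regret Analysis

This section proves two upper bounds and a matching lower bound. For $v>0$, define
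$$n(v):=\sup\{s\in[0,B]:\varphi(s)\ge v\}.$$
The function $n$ is nonincreasing, and Fubini's theorem gives $\int_0^Mn(v)\,dv=\Phi$. Consequently,
$$\int_0^{aM}n(v)\,dv\le a\Phi\quad(a\ge1),\qquad v\,n(v)\le\Phi\quad(0<v\le M). \tag{2}$$

### 4.1 Dyadic Search

**Theorem 1.** *Let $d=1$ and let Assumption 1 hold with any profile. For every $T$ and every sequence of budgets, Dyadic Search satisfies*
$$R_T\le10Mb+80\Phi .$$
*In particular, for unit budgets and a power profile with $\alpha<1$, we have $R_T\le10M+\frac{80c}{1-\alpha}T^{1-\alpha}$.*

The proof sums the regret over query points rather than over epochs. Claim 2 adapts Claim 1 of Bachoc et al. (2022b), and Claim 3 is what removes the logarithm.

*Proof.* Assume $f^\star=0$. The left endpoint of the active interval moves to a point $x$ only if $f(y)\le f(x)$ for some $y>x$. By convexity, $f\ge f(x)$ on the left of $x$. The right endpoint behaves symmetrically. Hence the last active interval up to time $T$ contains a minimizer $x^\star$, and so do all earlier ones.

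**Claim 1.** *Every point in the interior of $I_\tau$ that was queried before epoch $\tau$ belongs to $\{l_\tau,c_\tau,r_\tau\}$. At least one point of this triple was not queried before epoch $\tau$.*

*Proof of Claim 1.* Rescale $I_\tau$ to $[0,1]$. Up to reflection, the possible next triples are as follows.

| Current triple | $I_{\tau+1}=[c_\tau,1]$ | $I_{\tau+1}=[l_\tau,r_\tau]$ | $I_{\tau+1}=[l_\tau,1]$ |
|---|---|---|---|
| $\frac14,\frac12,\frac34$ | $\frac58,\frac34,\frac78$ | $\frac38,\frac12,\frac58$ | $\frac12,\frac58,\frac34$ |
| $\frac13,\frac12,\frac23$ | $\frac23,\frac34,\frac56$ | $\frac5{12},\frac12,\frac7{12}$ | $\frac12,\frac23,\frac56$ |

In each case, at most two current points are interior to $I_{\tau+1}$, and they belong to the next triple. The claim follows by induction. ∎

**Claim 2.** *For all $t\le T$, we have $f(X_t)\le8\varphi(\mathfrak B_{X_t,t-1})$.*

*Proof of Claim 2.* Let $s:=\mathfrak B_{X_t,t-1}$ and let $\tau$ be the current epoch. We may assume $\varphi(s)<\infty$, so $s>0$. By Claim 1, $t$ is not the first round of the epoch. Thus no point of the triple beats another at time $t-1$, and the three intervals $J_{x,t-1}$ overlap pairwise. Each has length at most $\varphi(s)$. The oscillation $\Delta$ of $f$ on the triple is therefore at most $2\varphi(s)$.

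If $x^\star\ge c_\tau$, convexity gives
$$f(c_\tau)\le\frac{x^\star-c_\tau}{c_\tau-l_\tau}\bigl(f(l_\tau)-f(c_\tau)\bigr)\le3\Delta .$$
The case $x^\star<c_\tau$ is symmetric. Hence $f(X_t)\le4\Delta\le8\varphi(s)$. ∎

**Claim 3.** *Let $x$ and $y$ be queried points on the same side of $x^\star$, with $|x-x^\star|<|y-x^\star|$. Then $f(x)\le\frac45f(y)$.*

*Proof of Claim 3.* Let $p\in\{x,y\}$ be the point whose first query comes later, say in epoch $\tau$. By Claim 1, the other point is in the triple of that epoch or outside the interior of $I_\tau$.

In a uniform epoch, $|x-y|\ge\frac14|I_\tau|$ and $|p-x^\star|\le\frac34|I_\tau|$. In a non-uniform one, $|x-y|\ge\frac16|I_\tau|$ and $|p-x^\star|\le\frac23|I_\tau|$. In both cases,
$$|x-y|\ge\tfrac14|p-x^\star|\ge\tfrac14|x-x^\star| .$$
So $|x-x^\star|\le\frac45|y-x^\star|$, and convexity concludes. ∎

By Claim 2, a point $x$ with $f(x)>0$ receives a total budget of at most $b+n(f(x)/8)$. List the positive values at the queried points on one side of $x^\star$ as $v_1>\dots>v_k$, and put $v_{k+1}:=0$. Claim 3 gives $v_i\le5(v_i-v_{i+1})$. The regret on that side is thus at most
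$$5\sum_{i=1}^k(v_i-v_{i+1})\bigl(b+n(v_i/8)\bigr)\le5Mb+5\int_0^Mn(v/8)\,dv\le5Mb+40\Phi .$$
Adding the two sides proves the theorem. ∎

### 4.2 Level Search

**Theorem 2.** *There is a universal constant $\kappa$ such that the following holds for every $d$, $K$, $f$ and $T$, and every environment satisfying Assumption 1 with $\varphi(s)=cs^{-\alpha}$.*

1. *For all $c\ge0$ and $\alpha\in(0,1]$, Level Search with the deterministic schedule satisfies $R_T\le\kappa d^{20}\Psi$.*
2. *For all $c\ge0$ and $\alpha>0$, Level Search with the randomized schedule satisfies $\mathbb E[R_T]\le\kappa d^{20}\Psi$.*

In the second statement $f$ is fixed before the interaction, while budgets and answers may adapt to all past draws.

*Proof.* Fix a minimizer $x^\star$ and let $\varepsilon_\tau:=u_\tau-f^\star$. We first show that every epoch starts with a non-degenerate simplex satisfying
$$S_\tau\subset C(u_\tau)\subset\{q:|\lambda_i^{S_\tau}(q)|\le13\text{ for all }i\in[m]\}. \tag{3}$$
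Let $A$ be the budget spent in the initialization up to time $T$.

**Claim 4.** *The initialization has regret at most $4m^2\Psi$. If it ends by time $T$, then (3) holds for $\tau=0$, $\varepsilon_0\le4mM$, and $\varepsilon_0A\le16m^2\Psi$.*

*Proof of Claim 4.* Let $\beta_i$ be the barycentric coordinates with respect to $p_0,\dots,p_d$. Replacing $p_i$ by $x$ multiplies the volume by $|\beta_i(x)|$, so $|\beta_i|\le1$ on $K$. Hence
$$\bar p=\frac{x^\star+\sum_i(1-\beta_i(x^\star))p_i}{d+1}$$
is a convex combination. For every $F\ge\max_Pf$, convexity then gives
$$F-f^\star\le(d+1)\bigl(F-f(\bar p)\bigr). \tag{4}$$
Let $\Delta\le M$ be the oscillation of $f$ on $P$. By (4), $f-f^\star\le m\Delta$ on $P$. We also have $\Delta\le W\le\Delta+2\max_P|J_{x,t}|$, so the stopping condition implies $0<W<2\Delta$. If $\Delta=0$, the initialization never ends and has no regret.

Suppose $\Delta>0$. Whenever the initialization queries a point with previous budget $s$, the stopping condition has not yet been met, so $\Delta\le4\varphi(s)$. Thus $A\le m(b+n(\Delta/4))$, and (2) gives $\Delta A\le4m\Psi$. The regret bound follows.

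At termination, (4) with $F=U$ gives $U-f^\star\le(d+1)W$. Therefore $\varepsilon_0\le2(d+1)W\le4m\Delta$, which proves both bounds involving $\varepsilon_0$.

Finally, the vertices of $S_0$ lie in $C(u_0)$. For $(x,y)\in C(u_0)$, the coordinate of the vertex $(\bar p,u_0)$ is $\mu=\frac{y-U}{(d+1)W}\in[-1,1]$. The other coordinates are $\beta_i(x)-\frac\mu{d+1}\in[-2,2]$. ∎

Now fix an epoch satisfying (3), and write $C:=C(u_\tau)$. The unit ball around $o$ lies in $S_\tau$, because its points satisfy $|\lambda^{S_\tau}_i-1/m|\le1/m$. For $q\in C$, subtracting the mean $1/m$ from the coordinates does not increase their Euclidean norm, so $\|q-o\|\le m\|\lambda^{S_\tau}(q)\|_2\le D$. Applying these facts to $o\pm(0,\gamma)$, $(x^\star,f^\star)$ and $(x^\star,u_\tau)$ yields
$$f(z)\le y_o-\gamma\le u_\tau,\qquad 2\gamma\le\varepsilon_\tau\le2D\gamma. \tag{5}$$
Moreover, the gauge $g(q):=\inf\{t>0:o+(q-o)/t\in C\}$ is convex and $1$-Lipschitz, with $g(o)=0$ and $C=\{g\le1\}$.

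**Claim 5.** *If $\|q-o\|\le2D$, then $g(q)\le\tilde g(q)\le g(q)+\eta$, whatever the multipliers are.*

*Proof of Claim 5.* Consider a probe of a point $\hat q=(x,y)$. If $\hat q\in C$, convexity gives $f(x_j)\le u_\tau$ for all $j$, and $f(x')\le y'$. So *out* implies $\hat q\notin C$.

If the answer is *in*, then $f(x')\le y'+\gamma/L$. By (5), the point $(x'',y''):=o+(1-\frac1L)^2(\hat q-o)$ satisfies
$$f(x'')\le\Bigl(1-\frac1L\Bigr)\Bigl(y'+\frac\gamma L\Bigr)+\frac{y_o-\gamma}L\le y''\le u_\tau ,$$
so it lies in $C$.

Since $L\ge6$, we have $(1-1/L)^{-2}\le1+3/L$. The bisection therefore preserves $t^-\le g(q)\le(1+3/L)t^+$. At its end, $(1+3/L)t^+\le t^-+\eta/2+6D/L\le t^-+\eta$. ∎

**Claim 6.** *Each call to minimize$(Q)$ computes $O(m^8)$ values of $\tilde g$, and its output $q\in Q$ satisfies $\tilde g(q)\le\min_Qg+1$.*

*Proof of Claim 6.* Fix $j$. For $\|a\|\le1$, Claim 5 applies at $q_j+a$ and gives
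$$H(a)-H(0)\le\eta+\|a\|-8\|a\|^2\le\eta+\tfrac1{32}.$$
Every move gains more than $\eta$. By induction, all visited points satisfy $\|a\|\le\frac18$, and there are at most $1+\frac1{32\eta}$ moves. The total number of values computed is $O(D^2m/\eta)=O(m^8)$.

Let $s$ be a subgradient of $g$ at $q_j+a_j$. Since no move is available at $a_j$,
$$\pm hs_i\le\tilde g(q_j+a_j\pm h\mathbf e_i)-\tilde g(q_j+a_j)+\eta\le\pm16h(a_j)_i+8h^2+2\eta .$$
Hence $\|s-16a_j\|\le24h\sqrt m=\frac1{8D}$. Let $q^\star$ minimize $g$ on $Q$. Using $\|s\|\le1$ and $\|q_j-q^\star\|\le2D$, we get
$$g(q_j)-g(q^\star)\le2\|a_j\|+\langle s,q_j-q^\star\rangle\le\tfrac12+16\langle a_j,q_j-q^\star\rangle .$$
If the left side exceeds $\frac34$, then $\langle a_j,q_j-q^\star\rangle>\frac1{64}$, and so
$$\|q_{j+1}-q^\star\|^2\le\|q_j-a_j-q^\star\|^2<\|q_j-q^\star\|^2-\tfrac1{64}.$$
This cannot happen for all $j\le\lceil256D^2\rceil$. Some $q_j$ thus has $\tilde g(q_j)\le g(q^\star)+\frac34+\eta\le g(q^\star)+1$. ∎

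**Claim 7.** *The epoch makes $O(m^{10}\ln^2m)$ probes. If it ends, then (3) holds for $\tau+1$, and $\varepsilon_{\tau+1}\le(1-\theta)\varepsilon_\tau$.*

*Proof of Claim 7.* If $\tilde g(q)\le2$, both $o$ and $(o+q)/2$ lie in $C$. Since
$$6\le|\lambda_i^S(q)|=\bigl|2\lambda_i^S\bigl(\tfrac{o+q}2\bigr)-\lambda_i^S(o)\bigr|,$$
one of them has $|\lambda_i^S|\ge2$. Each exchange therefore keeps $S\subset C$ and at least doubles the volume of $S$.

By (3), $C$ lies in $\{\lambda_i^{S_\tau}\ge-13\text{ for all }i\}$, which is a copy of $S_\tau$ dilated by $1+13m$. So there are $O(m\ln m)$ exchanges and $O(m^2\ln m)$ calls to minimize. Each value of $\tilde g$ takes $O(\ln m)$ probes, and Claim 6 gives the stated count.

When Line 2 ends, Claim 6 shows that $\min_Qg>1$ for each set $Q$ of the last pass. Thus $|\lambda_i^S|<6$ on $C$ for all $i$. Writing $y_i\le u_\tau$ for the heights of the vertices of $S$, we obtain
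$$\varepsilon_\tau=\sum_i\lambda_i^S(x^\star,f^\star)(u_\tau-y_i)\le6m(u_\tau-y_v)=\frac{\varepsilon_\tau-\varepsilon_{\tau+1}}\theta .$$
The simplex $S_{\tau+1}$ lies in $C$ and has heights at most $u_{\tau+1}$, so it lies in $C(u_{\tau+1})$. Its coordinates are $2\lambda_i^S-1$ for the vertex $v$, and $2\lambda_i^S$ for the others. They belong to $[-13,13]$ on $C\supset C(u_{\tau+1})$. ∎

By induction, (3) holds in all epochs, and $\varepsilon_\tau\le4mMe^{-\theta\tau}$.

We turn to the cost of the comparisons. Index by $i$ those that start by time $T$. If the $i$-th one is compare$(x,y,\delta_i)$ and occurs in epoch $\tau(i)$, define its *excess*, *scale* and *load* by
$$\chi_i:=\max\{f(x)-u_{\tau(i)},0\},\qquad w_i:=\max\{\delta_i,\chi_i\},\qquad \ell_i:=\frac{\varepsilon_{\tau(i)}+\chi_i}{w_i}.$$
Let $\sigma_i$ be the budget it spends up to time $T$, excluding its last executed round.

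An answer $J$ that does not end the comparison has $J^-\le y\le u_{\tau(i)}$ and $J^+\ge\max\{y+\delta_i,f(x)\}$. So $|J|\ge w_i$. Applying this to the next-to-last round, or using $\varphi(0)=\infty$ if there is none, gives
$$w_i\le\varphi(\sigma_i). \tag{6}$$
Since $f(x)-f^\star\le\ell_iw_i$, the total regret of the comparisons is at most
$$Z:=\sum_i\ell_iw_i(\sigma_i+b).$$

**Claim 8.** *We have $R_T\le2Z+O(m^2)\Psi$.*

*Proof of Claim 8.* By Claim 4, we may assume that the initialization ends before time $T$. Let $E_\tau$ and $V_\tau$ be the budgets spent up to time $T$ in Lines 2 and 3 of epoch $\tau$. Then $\sum_\tau\varepsilon_\tau E_\tau\le Z$. By (5), the regret of Line 3 is at most $Y:=\sum_\tau\varepsilon_\tau V_\tau$. The stopping rule of that line gives
$$V_\tau\le b+\frac\theta2\Bigl(A+\sum_{j\le\tau}(E_j+V_j)\Bigr).$$
Multiply by $\varepsilon_\tau$, sum over $\tau$, and use $\sum_{\tau\ge j}\varepsilon_\tau\le\varepsilon_j/\theta$. This yields
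$$Y\le\frac{b\varepsilon_0}\theta+\frac12(\varepsilon_0A+Z+Y).$$
Solving for $Y$ and applying Claim 4 concludes. ∎

The next two claims express the two properties of the walk: its scales are summable over epochs, and its total load does not grow with its length.

**Claim 9.** *There are deterministic numbers $\omega_\tau\le9mM$ such that $w_i\le\omega_{\tau(i)}$ and $\sum_{\tau\ge0}\omega_\tau=O(m^2)M$. For the randomized schedule one can take $\omega_\tau=9mMe^{-\theta\tau/3}$.*

*Proof of Claim 9.* Let $\bar\xi$ be the largest possible multiplier in epoch $\tau$, and consider a walk toward $x$, with $x_0=z$. Step $j$ is reached only if $f(x_{j-1})\le u_\tau+\gamma\bar\xi$. Moreover,
$$x_j=(1-\mu)x_{j-1}+\mu x,\qquad\text{with }\mu=\frac1{LN-j+1}\le\frac1N .$$
Since $x\in K$, convexity gives $f(x_j)\le f(x_{j-1})+M/N$. The final comparison is at the last point of the walk and has a smaller tolerance. Hence every comparison of the epoch has $w_i\le\gamma\bar\xi+M/N$.

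Recall that $\gamma\le2mMe^{-\theta\tau}$. For the randomized schedule, $\bar\xi=N^2\le4e^{2\theta\tau/3}$, which gives the stated $\omega_\tau$. For the deterministic schedule, take
$$\omega_\tau:=4mM(2/e)^{\theta\tau}+\frac{2M}{k(k+1)} .$$
Each value of $k$ is used in $12m$ epochs. In both cases the sum is $O(m^2)M$. ∎

**Claim 10.** *There is $\Lambda=O(m^{17}\ln^2m)$ with the following properties. Every load is at most $\Lambda$. Moreover, there are variables $\pi_i\ge0$, whose sum over any epoch is always at most $\Lambda$, such that*
$$\mathbb E\sum_i\psi_i\ell_i\le\mathbb E\sum_i\psi_i\pi_i \tag{7}$$
*whenever each weight $\psi_i\ge0$ is determined before the tolerance $\delta_i$ is chosen. For the deterministic schedule, $\pi_i=\ell_i$.*

*Proof of Claim 10.* By Claim 7, it suffices to bound each load, and the sum of the $\pi_i$ over one probe, by $O(DL)=O(m^7)$. By (5), the final comparison of a probe has load at most $2DL+1$, and for it we set $\pi_i:=\ell_i$. A step of the walk with multiplier $\xi$ has
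$$\ell_i\le\frac{2D}\xi+\min\Bigl\{1,\frac{\chi_i}{\gamma\xi}\Bigr\}. \tag{8}$$

*Randomized schedule.* Condition on the history before $\xi$ is drawn. This history determines $\chi_i$, and also whether comparison $i$ starts by time $T$. Let $\nu$ be the number of $a\in[N]$ with $\gamma a^2<\chi_i$. The event $\{\chi_i>\delta_i\}$ then has conditional probability $\nu/N$. Either $\nu=N$ or $\chi_i\le\gamma(\nu+1)^2$. By (8), the conditional expectation of $\ell_i$ is therefore at most
$$\frac1N\Bigl(4D+\nu+\sum_{a\ge\nu+1}\frac{(\nu+1)^2}{a^2}\Bigr)\le\frac{4D+2+2\nu}N .$$
So (7) holds with
$$\pi_i:=\frac{4D+2}N+2\,\mathbb I\{\chi_i>\delta_i\}.$$
A step with $\chi_i>\delta_i$ cannot return *low*, so a walk contains at most one such step. The sum of the $\pi_i$ over a walk is thus at most $(4D+2)L+2$.

*Deterministic schedule.* Consider the executed steps of one block. The first terms in (8) add up to at most $2D\sum_{a\ge1}\sum_{j\ge a}2^{-j}=4D$.

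For the second terms, note that the excess is nondecreasing along the walk, because $f$ is convex and $f(z)\le u_\tau$. Suppose that the last run to return *low* at all its steps ends with the multiplier $2^{a_0}$. Then the excess is at most $\gamma2^{a_0}$ on that run and on all earlier ones. Together these runs contribute at most
$$\sum_{a\ge a_0}\sum_{j\ge a}2^{a_0-j}=4 .$$
If the last *low* step of the following run has multiplier $2^{a_1}$, the *low* steps of that run contribute at most $\sum_{j\ge a_1}2^{a_1-j}=2$. Either group of steps may be empty. At most one other step is executed, and it contributes at most $1$.

Each of the $L-1$ blocks thus has total load at most $4D+7$. ∎

It remains to bound $Z$. For the deterministic schedule, the computations below hold on every realization, without expectations. Claims 9 and 10 give
$$\mathbb E\sum_i\ell_iw_ib\le b\Lambda\sum_\tau\omega_\tau=O(m^2)\Lambda Mb. \tag{9}$$
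We now show that
$$\mathbb E\sum_i\ell_iw_i\sigma_i=O(m^2)\Lambda\Phi. \tag{10}$$

*Case $\alpha\le1$, either schedule.* Let $G(s):=\min\{Ms,cs^{1-\alpha}\}$ for $s>0$, and $G(0):=0$. This function is nondecreasing and Lipschitz. By (6) and Claim 9, $w_i\sigma_i\le9mG(\sigma_i)$.

Fix $s\in(0,B]$. Call a comparison *late* if a total budget of at least $s$ was spent before it starts. All comparisons with $\sigma_i\ge s$, except possibly the first, are late. By Line 3, late comparisons occur in at most $1+\log_\rho(B/s)$ epochs. Applying (7) to the indicators of being late, we obtain
$$\mathbb E\sum_i\ell_i\,\mathbb I\{\sigma_i\ge s\}\le\Lambda\bigl(2+\log_\rho(B/s)\bigr).$$
Multiply by $G'(s)$ and integrate over $(0,B]$. Since
$$G(B)\le\Phi\qquad\text{and}\qquad\int_0^BG'(s)\ln\frac Bs\,ds=\int_0^B\frac{G(s)}s\,ds=\Phi ,$$
we find $\mathbb E\sum_i\ell_iG(\sigma_i)\le\Lambda(2+1/\ln\rho)\Phi$. As $1/\ln\rho=O(m)$, this proves (10).

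*Case $\alpha>1$, randomized schedule.* Here $v\,n(v)=\min\{Bv,c^{1/\alpha}v^{1-1/\alpha}\}$ is nondecreasing in $v$. By (6) and Claim 9,
$$w_i\sigma_i\le w_i\,n(w_i)\le\omega_{\tau(i)}\,n(\omega_{\tau(i)}).$$
Using Claim 10, the identity $\omega_\tau-\omega_{\tau+1}=(1-e^{-\theta/3})\omega_\tau$, and (2), we get
$$\mathbb E\sum_i\ell_iw_i\sigma_i\le\Lambda\sum_\tau\omega_\tau n(\omega_\tau)\le\frac\Lambda{1-e^{-\theta/3}}\int_0^{9mM}n(v)\,dv=O(m^2)\Lambda\Phi .$$

Claim 8, (9) and (10) bound the regret by $O(m^{19}\ln^2m)\Psi=O(d^{20})\Psi$. ∎

### 4.3 Lower Bound

**Theorem 3.** *Fix $d$, $K$, $M>0$, a profile $\varphi$, and budgets $b_1,\dots,b_T$ with sum $B$. For every optimizer, even a randomized one that knows all these data, there are a convex continuous $f\colon K\to[0,M]$ and an environment satisfying Assumption 1 such that*
$$\mathbb E[R_T]\ge\frac{Mb_1+\Phi}8 .$$

*Proof.* Let $\phi$ be an affine function mapping $K$ onto $[0,1]$. Draw $\zeta$ uniformly from $[0,1)$ and let $f_\zeta(x):=M|\phi(x)-\zeta|$, whose minimum is $0$.

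Put $s_t:=b_1+\dots+b_t$. Let $a_t$ be the largest element of $\{1,\frac12,\frac14,\dots\}\cup\{0\}$ with $Ma_t\le\varphi(s_t)$. The sequence $(a_t)$ is nonincreasing, $a_0=1$, and $Ma_t\ge\frac12\min\{M,\varphi(s_t)\}$. Let $\Gamma_t$ be the half-open dyadic interval of length $a_t$ containing $\zeta$, with $\Gamma_t=\{\zeta\}$ if $a_t=0$. The environment answers
$$J_t:=\{f_{\zeta'}(X_t):\zeta'\in\Gamma_t\}.$$
This interval contains $f_\zeta(X_t)$, and $|J_t|\le Ma_t\le\varphi(s_t)\le\varphi(\mathfrak B_{X_t,t})$.

The query $X_t$ is a function of $\Gamma_{t-1}$ and of the optimizer's random seed. Given these, $\zeta$ is uniform on $\Gamma_{t-1}$, so $\mathbb E f_\zeta(X_t)\ge Ma_{t-1}/4$. Since $\varphi$ is nonincreasing,
$$\mathbb E[R_T]\ge\frac{Mb_1}4+\frac18\sum_{t=2}^Tb_t\min\{M,\varphi(s_{t-1})\}\ge\frac{Mb_1}4+\frac{\Phi-Mb_1}8 .$$
Some value of $\zeta$ achieves at least this average. ∎

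When $b_1=b$, as with unit budgets, the lower bound equals $\Psi/8$. Dyadic Search is therefore minimax optimal within a factor $640$, simultaneously for all profiles. Randomized Level Search is optimal within a factor $O(d^{20})$, simultaneously for all $c$, $\alpha$, $M$, $b$ and $B$. We have not optimized the exponent $20$, and the sharp dependence on $d$ remains open.

Theorem 3 also shows that, for $c>0$, the bound (1) must be read with $\alpha\le1$. For $\alpha>1$ it tends to $c_2M$ as $T\to\infty$. The unavoidable regret $\frac18c^{1/\alpha}M^{1-1/\alpha}$ exceeds this limit when $M$ is small.
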